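# The Price of Ignoring Mixed Effects in Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed-effect contextual bandit, the action parameters are correlated through shared effects. The usual baseline, LinTS, gives each action its correct marginal prior and learns the actions separately. Earlier work estimated the cost of this simplification at a factor of $\sqrt{K/L}$ in Bayes regret, for $K$ actions and $L$ effects. We show that it can be far larger. In every model with two correlated actions, LinTS can have linear Bayes regret for a number of rounds exponential in the dimension. With i.i.d. contexts, it can have nearly linear regret in a dimension polylogarithmic in the horizon $n$. We also find the exact worst-case regret exponent in terms of the mutual information between the actions. If this information is $\gamma\log n$, the exponent is $1/2+\gamma$ up to $\gamma=1/4$, then $2\sqrt\gamma-\gamma$ up to $\gamma=1$, and $1$ afterwards. The results extend to any constant variance inflation.

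## 1 INTRODUCTION

In a *contextual bandit* (Li et al., 2010), an agent repeatedly sees a context, chooses one of $K$ actions, and observes the reward of that action alone. *Thompson sampling* (Thompson, 1933) makes the choice by drawing parameters from a posterior and acting as if they were true. When the actions are related, the designer must decide how much of their dependence this posterior should represent.

Aouali et al. (2023) proposed a *mixed-effect* model, where the $d$-dimensional action parameters are noisy mixtures of $L$ shared effects. They proved that Thompson sampling with the exact posterior, meTS, has Bayes regret $\tilde{\mathcal O}(\sqrt{nd(K+L)})$. To measure the benefit of the structure, they compared meTS with LinTS, which integrates out the effects and keeps one posterior per action. In their Section 4.2, they assign LinTS a regret of $\tilde{\mathcal O}(\sqrt{ndK})$ times its prior width. They conclude that modeling the effects gains a factor of about $\sqrt{K/L}$ when the effects dominate.

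We ask how large the gain can really be. The bound assigned to LinTS is valid when the actions are independent, and it is tempting to keep it when they are not, since the marginal priors and the noise model remain exactly right. The next example shows what goes wrong.

**Movie recommendation:** Two movies belong to the same category, so a group of users that likes one tends to like the other. When a group responds well to movie 2, LinTS has little reason to show it movie 1. When a group responds badly, LinTS tries movie 1, which probably does badly too. The data on movie 1 therefore come disproportionately from groups that dislike it. The posterior of movie 1 cannot correct for this, because the reason for the selection lies in the data on movie 2. The bias in each group is small, but all the biases have the same sign. For a user who mixes $d$ groups, they add up to order $\sqrt d$ posterior standard deviations.

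Our contributions are the following. **1)** For every model with two correlated actions, we give contexts on which LinTS has regret $\Omega(n)$ up to $n=e^{\Omega(d)}$. **2)** For the same models, we give i.i.d. contexts on which its regret is $n/\mathrm{polylog}(n)$ with $d=\mathrm{polylog}(n)$. **3)** We prove a regret bound for LinTS that holds in the correlated environment and depends on the correlations through one mutual information. **4)** We prove a lower bound with the same exponent of $n$, at every level of information and every constant variance inflation.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The standard basis vectors are $e_j$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.1 Mixed-Effect Linear Bandit

We use the isotropic model of Aouali et al. (2023) with a centered prior. There are $K\ge2$ actions with known mixing weights $b_i\in\mathbb R^L$. In round $t$, the agent sees $X_t\in\mathbb R^d$, takes $A_t\in[K]$, and receives $Y_t$, where

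$$
\begin{aligned}
\psi_\ell&\sim\mathcal N(0,\sigma_\Psi^2I_d), &&\ell\in[L],\\
\theta_i\mid\psi_1,\dots,\psi_L&\sim\mathcal N\Big(\sum_{\ell=1}^L b_{i,\ell}\psi_\ell,\ \sigma_0^2I_d\Big), &&i\in[K],\\
Y_t&=X_t^\top\theta_{A_t}+\eta_t,\quad \eta_t\sim\mathcal N(0,\sigma^2), &&t\in[n].
\end{aligned}\tag{1}
$$

All draws are independent, and $\sigma_\Psi,\sigma_0,\sigma>0$ are known. The contexts satisfy $\|X_t\|^2\le\kappa_x$. They are generated before the interaction, independently of everything else.

The marginal prior of $\theta_i$ is $\mathcal N(0,\tau_i^2I_d)$, where $\tau_i^2=\sigma_0^2+\sigma_\Psi^2\|b_i\|^2$. We let $v_{\max}=\kappa_x\max_i\tau_i^2$ and $\Theta=(\theta_i)_{i\in[K]}$.

### 2.2 Notion of Optimality

Performance is measured by the *Bayes regret* under model (1),

$$
\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n\Big(\max_{i\in[K]}X_t^\top\theta_i-X_t^\top\theta_{A_t}\Big)\Big].
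$$

### 2.3 Strength of the Structure

Let $\mathcal I_i$ be the mutual information between $\theta_i$ and the other action parameters, and let $\mathcal I=\max_i\mathcal I_i$. Let $\rho_i$ be the multiple correlation between one coordinate of $\theta_i$ and the same coordinate of the others. Then

$$
\mathcal I_i=-\frac d2\log(1-\rho_i^2)\le\frac d2\log\Big(1+\frac{\sigma_\Psi^2\|b_i\|^2}{\sigma_0^2}\Big).\tag{2}
$$

The inequality holds because the conditional variance of each coordinate is at least $\sigma_0^2$. In particular, this bound does not grow with $K$ or $L$ when the weights have bounded norm.

## 3 ALGORITHM

We study the marginal agent with an optional inflation parameter $\nu\ge1$. The baseline of Aouali et al. (2023) is the case $\nu=1$.

> **Algorithm 1** LinTS: Thompson sampling with marginal priors.
>
> For $t=1,\dots,n$:
> 1. For each $i\in[K]$, compute
> $$\Sigma_{t,i}^{-1}=\tau_i^{-2}I_d+\sigma^{-2}\sum_{k<t:\,A_k=i}X_kX_k^\top,\qquad \mu_{t,i}=\sigma^{-2}\Sigma_{t,i}\sum_{k<t:\,A_k=i}X_kY_k.$$
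> 2. Let $s_{t,i}^2=X_t^\top\Sigma_{t,i}X_t$ and draw independent $Z_{t,i}\sim\mathcal N(0,1)$.
> 3. Take the action with the highest *score* $U_{t,i}=X_t^\top\mu_{t,i}+\nu s_{t,i}Z_{t,i}$.

If the contexts on which action $i$ is taken were fixed in advance, $\mathcal N(\mu_{t,i},\Sigma_{t,i})$ would be the exact posterior of $\theta_i$ given its own rewards, whatever the correlations. In a bandit, these contexts are selected using the rewards of the other actions, which carry information about $\theta_i$.

## 4 ANALYSIS

We state the results, explain what they say about the value of the structure, and then outline the proofs. From now on, $\mathcal{BR}(n)$ is the regret of Algorithm 1.

### 4.1 Main Results

The first result shows that any nonzero correlation between two actions can make LinTS fail.

**Theorem 1.** *Let $K=2$. Fix $\nu\ge1$, any $\sigma_\Psi,\sigma_0,\sigma>0$, and any mixing weights with $b_1^\top b_2\neq0$. There are constants $c,C>0$ such that the following hold for all large enough $d$.*

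*(a) There is a deterministic sequence of unit contexts such that*
$$\mathcal{BR}(n)\ge cn\qquad\text{for all }4d\le n\le e^{cd}.$$

*(b) There is a distribution on unit vectors such that, with i.i.d. contexts drawn from it,*
$$\mathcal{BR}(n)\ge n/d^{\,C}\qquad\text{for all }n\le\exp(cd^{1/13}).$$

The next two results locate the transition from $\sqrt n$ to linear regret. For $\gamma\ge0$, define

$$
\varphi_\nu(\gamma)=
\begin{cases}
\dfrac12+\dfrac{\gamma}{2\nu^2-1}, & \sqrt\gamma\le\nu-\dfrac1{2\nu},\\[2mm]
1-(\nu-\sqrt\gamma)_+^2, & \text{otherwise.}
\end{cases}\tag{3}
$$

For $\nu=1$, this is the curve in the abstract.

**Theorem 2.** *There is a universal constant $C$ such that, for every model (1), every $\nu\ge1$ and every $n\ge3$,*

$$
\mathcal{BR}(n)\le C\nu K\sqrt{\mathcal R}\,(\log n)\;n^{\varphi_\nu(\mathcal I/\log n)},
\qquad
\mathcal R=(\sigma^2+v_{\max})\,d\log\Big(1+\frac{nv_{\max}}{d\sigma^2}\Big).
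$$

**Theorem 3.** *Fix $\nu\ge1$, $\gamma>0$ and $\varepsilon>0$. For all large enough $n$, there are a model (1) with*

$$
K=2,\quad L=1,\quad \sigma=1,\quad \tau_1,\tau_2\le1,\quad d=\lceil\log n\rceil^4+2,\quad \mathcal I=\gamma\log n,
$$

*and a deterministic sequence of contexts of norm at most $2$, such that $\mathcal{BR}(n)\ge n^{\varphi_\nu(\gamma)-\varepsilon}$.*

Thus, for bounded variances and polylogarithmic $K$ and $d$, the worst-case Bayes regret at information $\gamma\log n$ is $n^{\varphi_\nu(\gamma)+o(1)}$.

### 4.2 Benefits of Structure

Theorem 1 of Aouali et al. (2023), applied with $\delta=1/n$, bounds the regret of meTS by $C'\sqrt{nd}\log n$. Here $C'$ depends only on $K$, $L$, $\sigma$ and an upper bound on $v_{\max}$. That theorem is not affected by our results, and it applies to all our instances.

Their bound for the marginal agent, however, does not hold in model (1). With two actions and one effect, their comparison predicts a constant gain. In Theorem 1(b), with $d=\mathrm{polylog}(n)$, meTS gains a factor of at least $\sqrt n/\mathrm{polylog}(n)$. This happens even when $\sigma_\Psi$ is much smaller than $\sigma_0$, so that the actions have little data worth sharing. The gain comes from the fact that the joint posterior accounts for how the data were selected.

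Theorem 2 says when the baseline is safe. Since $\varphi_1(\gamma)\le1/2+\gamma$, its regret is always $\tilde{\mathcal O}(e^{\mathcal I}K\sqrt{nd})$. The rate $\sqrt n$ therefore survives in fixed dimension, at a cost that is at most exponential in $d$ by (2). Theorem 1(a) shows that an exponential cost is necessary. For $\nu=1$, the worst-case exponent exceeds $1/2$ as soon as $\mathcal I$ is a constant fraction of $\log n$, and it reaches $1$ at $\mathcal I=\log n$. Inflation moves the latter threshold to $\nu^2\log n$.

### 4.3 Sketch of the Proofs

**Theorem 1.** Consider one coordinate and a positive correlation. A monotone coupling shows that the estimates of LinTS have nonpositive bias after any number of visits, and strictly negative bias after two. For part (a), we visit every coordinate twice and then repeat their normalized sum. Both actions are underestimated by order $\sqrt d$. The first one to be tried recovers, and the other is not tried again.

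With i.i.d. contexts, coordinates keep being visited, so we cannot stop at two visits. We use a hierarchy of frequencies, which ensures that many coordinates have exactly two visits at every time. The bias from the remaining coordinates has the same sign, so it cannot cancel theirs. The context that sums the coordinates also couples them, and we control this coupling by a Kullback–Leibler (KL) comparison with a decoupled policy.

**Theorems 2 and 3.** The key quantity is the standardized error $X_t^\top(\theta_i-\mu_{t,i})/s_{t,i}$, which is standard normal when $\theta_i$ is independent of the other actions. Informally, correlation can shift its mean by up to $\sqrt{2\mathcal I}$. It then reaches $\nu\sqrt{2y\log n}$ with probability about $n^{-(\nu\sqrt y-\sqrt\gamma)_+^2}$. On that event, the action is retried only about $n^{1-y}$ times, too few to detect a gap below $n^{-(1-y)/2}$. This leads to the formula

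$$
\varphi_\nu(\gamma)=\max_{y\in[0,1]}\Big\{\frac{1+y}2-(\nu\sqrt y-\sqrt\gamma)_+^2\Big\},\tag{4}
$$

which agrees with (3) because the maximum is attained at $\sqrt y=\min\{1,\,2\nu\sqrt\gamma/(2\nu^2-1)\}$.

The upper bound makes this precise by changing the law of one action at a time. For the lower bound, the difficulty is to obtain the full shift $\sqrt{2\mathcal I}$ with contexts that do not depend on $\Theta$. We let LinTS find the direction itself. After it has learned $\theta_2$, we offer many random contexts, and it takes action 1 only on the few where action 2 is unusually bad. The random parts of the selected contexts have an average that points almost exactly against $\theta_2$.

## 5 RELATED WORK

Bayes regret bounds for Thompson sampling with a correct prior go back to Russo and Van Roy (2014). Hong et al. (2022) and Aouali et al. (2023) proved such bounds for hierarchical and mixed-effect models, and Zhu et al. (2026) sharpened the dependence on the prior width in linear bandits. These analyses need the correct joint prior, so they do not cover Algorithm 1 in model (1).

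The closest work is Hamidi and Bayati (2020). They show that uninflated linear Thompson sampling can have linear regret for $e^{\Omega(d)}$ rounds. Their examples misspecify the noise variance, the prior mean, or the prior variances of individual coordinates. In Theorem 1, we use their idea of stacking independent biased blocks and testing on the sum. Our results go further in three ways. The noise model and the entire prior of each action are correct. The bias is generated by the choices of the algorithm and still persists under i.i.d. contexts. Finally, we obtain the exact regret exponent between $1/2$ and $1$, which to our knowledge was not known.

General results on wrong priors give little here. The bound of Russo and Van Roy (2014) involves the supremum of a density ratio, which is infinite for correlated Gaussians. Liu and Li (2016) treat priors on discrete sets of models. The penalty of Simchowitz et al. (2021) is $n^2$ times a total variation distance. Cai et al. (2024) have a per-round penalty that does not vanish, and give an example of linear regret at KL divergence $\mathcal O(\log n)$. Our change of measure is a standard Rényi-divergence argument (van Erven and Harremoës, 2014). Applying it to one action at a time avoids the divergence between the full priors, which can grow with $K$. The inverse of $\varphi_1$ is the detection boundary for sparse normal mixtures (Donoho and Jin, 2004), which comes from a similar Gaussian tail calculation.

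Our lower bounds concern LinTS, and do not apply to every agent that ignores the structure. Worst-case confidence sets (Abbasi-Yadkori et al., 2011) and inflation by $\tilde{\mathcal O}(\sqrt d)$ (Agrawal and Goyal, 2013) give $\sqrt n$ regret with an extra polynomial factor in $d$. Inflation is unnecessary on smooth, strongly convex action sets (Abeille et al., 2025), a condition that finite action sets do not meet.

Nie et al. (2018) and Shin et al. (2019) use monotonicity to determine the sign of the bias of sample means in bandits. Our Lemma 3 adapts this type of argument to posterior means averaged over the prior, which are unbiased unless the actions are correlated. The mechanism in Theorem 3 is the sample selection bias of Heckman (1979), with the selection carried out by the algorithm.

## 6 CONCLUSIONS

Correct marginal priors are not enough for Thompson sampling in contextual bandits. Ignoring the shared effects can raise the Bayes regret from $\tilde{\mathcal O}(\sqrt n)$ to nearly $n$, and the mutual information between the actions determines the worst-case exponent. Our lower bounds are asymptotic, and we did not optimize their constants or the power $1/13$. We also leave open the exact exponent for i.i.d. contexts and the best dependence on $K$ in Theorem 2.

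## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

I. Aouali, B. Kveton, and S. Katariya. Mixed-effect Thompson sampling. *AISTATS*, 2023. arXiv:2205.15124.

T. Cai, H. Namkoong, D. Russo, and K. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

J. Heckman. Sample selection bias as a specification error. *Econometrica*, 1979.

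J. Hong, B. Kveton, M. Zaheer, and M. Ghavamzadeh. Hierarchical Bayesian bandits. *AISTATS*, 2022.

L. Li, W. Chu, J. Langford, and R. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.

C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. *ALT*, 2016.

X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.

M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

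T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

Y. Zhu, J. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

---

# Supplementary Materials

## ORGANIZATION

**Appendix A** collects Gaussian facts and the change of measure. **Appendices B, C and D** prove Theorems 1, 2 and 3, respectively. The constants $c,C>0$ may change from line to line.

## A PRELIMINARIES

### A.1 Gaussian Facts

For $z\ge0$, we use the standard bounds

$$
\frac{\Phi'(z)}{1+z}\le\bar\Phi(z)\le\frac12e^{-z^2/2}.\tag{5}
$$

They imply that $0\le(\log\Phi)'(z)\le1+|z|$ for all real $z$.

Suppose that a belief $\mathcal N(\mu,V)$ is updated with $r$ rewards at context $x$, whose average is $\bar Y$. The new mean and covariance are

$$
\mu+\frac{r(\bar Y-x^\top\mu)}{\sigma^2+rx^\top Vx}\,Vx,\qquad V-\frac{r\,Vxx^\top V}{\sigma^2+rx^\top Vx}.\tag{6}
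$$

In particular, the new estimate at $x$ is

$$
\omega_r\,x^\top\mu+(1-\omega_r)\bar Y,\qquad \omega_r=\frac{\sigma^2}{\sigma^2+rx^\top Vx}.\tag{7}
$$

### A.2 Preliminary Results

Let $\mathbb P$ be the law of $\Theta$ and the interaction. Let $\mathbb Q_i$ be their law when $\theta_i$ is instead drawn from its marginal prior, independently of the other action parameters. The conditional law given $\Theta$ is the same in both cases. Hence $\Lambda_i=d\mathbb P/d\mathbb Q_i$ is a function of $\Theta$.

Under $\mathbb Q_i$, the posterior of $\theta_i$ is exactly $\mathcal N(\mu_{t,i},\Sigma_{t,i})$. This remains true after conditioning on $X_t$ and the scores of the other actions in round $t$.

**Lemma 1.** *For $\lambda\in[0,1]$, we have $\mathbb E_{\mathbb Q_i}[\Lambda_i^{1+\lambda}]\le e^{\lambda(1+\lambda)\mathcal I}$. Consequently, every random variable $W$ satisfies*

$$
\mathbb E_{\mathbb P}|W|\le e^{\mathcal I}\sqrt{\mathbb E_{\mathbb Q_i}[W^2]}.\tag{8}
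$$

*Proof.* Let $\rho=\rho_i$. We may assume $\rho>0$, as otherwise $\Lambda_i=1$. The ratio $\Lambda_i$ is a product of $d$ independent factors, one per coordinate. Each factor $\Lambda$ depends only on that coordinate of $\theta_i$ and on its best linear predictor from the other actions. Standardize these two variables to $(G,G')$, which have correlation $\rho$.

Under $\mathbb P$, the variables $G_\pm=(G\pm G')/\sqrt{2(1\pm\rho)}$ are independent standard normals, and

$$
\log\Lambda=-\tfrac12\log(1-\rho^2)+\tfrac\rho2\,(G_+^2-G_-^2).
$$

Therefore

$$
\mathbb E_{\mathbb Q_i}[\Lambda_i^{1+\lambda}]=\mathbb E_{\mathbb P}[\Lambda_i^\lambda]=(1-\rho^2)^{-\lambda d/2}(1-\lambda^2\rho^2)^{-d/2}.
$$

Bernoulli's inequality gives $1-\lambda^2\rho^2\ge(1-\rho^2)^{\lambda^2}$, and the first claim follows from (2). The second follows from the case $\lambda=1$ and Cauchy–Schwarz. ∎

The next lemma is the usual elliptical potential bound.

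**Lemma 2.** *On every trajectory, $\sum_{t=1}^n\mathbb 1\{A_t=i\}s_{t,i}^2\le\mathcal R$. Moreover, $s_{t,i}^2\le v_{\max}\le\mathcal R$.*

*Proof.* Clearly $s_{t,i}^2\le v_{\max}$. Since $u\le(1+u)\log(1+u)$, we have $s_{t,i}^2\le(\sigma^2+v_{\max})\log(1+s_{t,i}^2/\sigma^2)$. Over the rounds with $A_t=i$, these logarithms sum to $\log\det(\tau_i^2\Sigma_{n+1,i}^{-1})$. This is at most $d\log(1+nv_{\max}/(d\sigma^2))$ by the AM–GM inequality. Finally, $\mathcal R\ge(\sigma^2+v_{\max})\log(1+v_{\max}/\sigma^2)\ge v_{\max}$. ∎

## B PROOF OF THEOREM 1

The coordinate pairs $(\theta_{1,j},\theta_{2,j})$ are i.i.d. centered Gaussians with correlation $\rho=\sigma_\Psi^2b_1^\top b_2/(\tau_1\tau_2)$, where $0<|\rho|<1$. Let $\varsigma$ be the sign of $\rho$. In this appendix, constants depend only on $\nu,\sigma_\Psi,\sigma_0,\sigma,b_1,b_2$, and limits are taken as $d\to\infty$.

### B.1 Bias in One Coordinate

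We call the case $d=1$, $X_t\equiv1$ the *scalar problem*.

**Lemma 3.** *In the scalar problem, for both actions $i$, the following hold.*

*(i) For all $k\ge0$, $\varsigma\,\mathbb E[\mu_{k+1,i}]\le0$. The inequality is strict for $k=2$.*

*(ii) For all $u>0$, $\mathbb P(\sup_t|\mu_{t,i}|>u)\le2e^{-u^2/(2\tau_i^2)}$.*

*Proof.* By symmetry, take $i=1$. Generate the sequence of rewards of each action in advance. Let $M_r$ be the conditional mean of $\theta_1$ given the first $r$ entries of its sequence. The increments $\Delta_r=M_r-M_{r-1}$ are independent centered Gaussians with total variance at most $\tau_1^2$. Every $\mu_{t,1}$ equals some $M_r$, so the exponential maximal inequality gives (ii).

Let $N$ be the number of plays of action 1 in the first $k$ rounds. Then

$$
\mathbb E[\mu_{k+1,1}]=\mathbb E[M_N]=\sum_{r=1}^k\mathbb E\big[\Delta_r\mathbb 1\{N\ge r\}\big].\tag{9}
$$

Fix $r$. Let $\mathcal K$ consist of $\Delta_1,\dots,\Delta_{r-1}$, the reward noises of action 2, and all $Z_{t,i}$. The indicator $\mathbb 1\{N\ge r\}$ is a function of $(\mathcal K,\theta_2)$.

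We claim that this function is nonincreasing in $\theta_2$. Compare two runs with the same increments, the same noises of action 2 and the same $Z_{t,i}$, but different values of $\theta_2$. Whenever their play counts agree, action 1 has the same score in both runs, and action 2 has a weakly higher score in the run with the larger $\theta_2$. Counts change by at most one per round, so that run never has more plays of action 1.

The increment $\Delta_r$ is independent of $\mathcal K$, and $\operatorname{Cov}(\Delta_r,\theta_2)=(\rho\tau_2/\tau_1)\operatorname{Var}(\Delta_r)$. By joint Gaussianity,

$$
\mathbb E[\Delta_r\mid\mathcal K,\theta_2]=\varsigma\lambda_r\big(\theta_2-\mathbb E[\theta_2\mid\mathcal K]\big)
$$

for a constant $\lambda_r>0$. Hence

$$
\varsigma\,\mathbb E\big[\Delta_r\mathbb 1\{N\ge r\}\big]=\lambda_r\,\mathbb E\big[\operatorname{Cov}(\theta_2,\mathbb 1\{N\ge r\}\mid\mathcal K)\big]\le0,
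$$

because a variable has nonpositive covariance with any nonincreasing function of itself.

Now let $k=2$ and $r=1$. Then $\mathcal K$ is independent of $\theta_2$. The probability of taking action 2 in both rounds, given $\theta_2$, is strictly increasing in $\theta_2$. So the inequality is strict for this term of (9). ∎

### B.2 Deterministic Contexts

The first $2d$ contexts are $e_1,e_1,e_2,e_2,\dots,e_d,e_d$. All later contexts equal $x=\varsigma d^{-1/2}\sum_je_j$.

The first $2d$ rounds consist of $d$ independent scalar problems. By Lemma 3 and Chebyshev's inequality, there are constants $c_1,c_2>0$ such that

$$
x^\top\mu_{2d+1,i}=-c_i\sqrt d+O_{\mathbb P}(1),\qquad i=1,2.
$$

Both variances $x^\top\Sigma_{2d+1,i}x$ lie between two positive constants. Let $i=A_{2d+1}$ and let $j$ be the other action. Then $c_i\le c_j$ with probability $1-o(1)$.

Suppose that action $i$ has been taken $r\ge1$ times in a row at $x$. In (7), we have $\omega_r\le\omega$ for a constant $\omega<1$, and the average reward is $O_{\mathbb P}(1)$ uniformly in $r$. The estimate of action $i$ at $x$ therefore exceeds that of action $j$ by at least

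$$
(c_j-\omega c_i)\sqrt d-O_{\mathbb P}(1)\ge(1-\omega)\min\{c_1,c_2\}\sqrt d-O_{\mathbb P}(1).
$$

With probability $1-o(1)$, all sampling variables up to round $e^{cd}$ have absolute value at most $2\sqrt{cd}$. For small enough $c$, induction shows that, with probability $1-o(1)$, action $i$ is taken in all rounds from $2d+1$ to $e^{cd}$.

It remains to show that action $i$ is often the worse one. The prior covariance of $\Theta$ dominates $\sigma_0^2I_{2d}$. Given the first $2d$ rounds and $A_{2d+1}$, the true posterior of $\Theta$ is therefore Gaussian with precision at most $(\sigma_0^{-2}+2\sigma^{-2})I_{2d}$. Thus the conditional variance of $x^\top(\theta_j-\theta_i)$ is bounded below. Its conditional mean has a bounded second moment. It follows that $x^\top(\theta_j-\theta_i)\ge1$ with probability at least a constant $c'>0$.

Hence $\mathcal{BR}(n)\ge(c'-o(1))(n-2d)$, which proves part (a). ∎

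### B.3 I.I.D. Contexts

Let

$$
h=\lfloor(d-1)^{1/13}\rfloor,\qquad m=h^{12},\qquad J=mh,\qquad \epsilon=h/m,
$$

so that $J<d$ and $J\epsilon^2=h^{-9}$. With probability $1/2$, the context is the unit vector

$$
x=\varsigma\epsilon\sum_{j=1}^Je_j+\sqrt{1-J\epsilon^2}\;e_d.
$$

Otherwise it is $e_j$, for $j\in[J]$, with probability proportional to $2^{-\lceil j/m\rceil}$. We call $\lceil j/m\rceil\in[h]$ the *level* of $j$. A coordinate of level $k$ has probability $p_k\in[2^{-k}/(2m),\,2^{-k}/m]$.

Fix $n\le2^h$ and let $B=C_0\sqrt{\log h}$, where the constant $C_0$ is chosen in Step 2. The event

$$
\theta_{2,d}\in[B,B+1],\qquad\theta_{1,d}\in[B+3,B+4]\tag{10}
$$

has probability at least $h^{-C}$, because the pair has a nondegenerate Gaussian density. We condition on any two values satisfying (10). All estimates below are uniform in these values, and it suffices to show that the conditional regret is at least $cn$.

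We compare LinTS with a *reference policy*. At context $x$, this policy takes action 2. At context $e_j$, it runs LinTS using only the earlier rounds with context $e_j$.

For any history, let $\hat\mu_{t,i}$ and $V_{t,i}$ be the means and covariances of Algorithm 1 computed without the rounds with context $x$. The matrices $V_{t,i}$ are diagonal, and $x^\top V_{t,i}x\in[\tau_i^2/2,\tau_i^2]$. Let $r_t$ be the number of rounds with context $x$ before round $t$. Let $\bar Y_t$ be their average reward, with $\bar Y_t=B$ if $r_t=0$.

Call round $t$ *regular* if action 1 has not been taken at $x$ before it and the following hold, where $c_0$ is the constant from Step 1:

- **(R1)** $x^\top\hat\mu_{t,1}\le1$, and $x^\top\hat\mu_{t,1}\le-c_0h$ if $t>m$.
- **(R2)** $\|\hat\mu_{t,2}\|_\infty\le h$.
- **(R3)** $r_t+1\ge t/h$ and $\bar Y_t\in[B/2,2B]$.

**Step 1. Under the reference policy, all rounds are regular with probability $1-o(1)$.**

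We first show that, after every number $t\in[m,2^h]$ of rounds, at least $m/100$ coordinates have been visited exactly twice. Take $k=\lfloor\log_2(t/m)\rfloor+1\le h$, so that $tp_k\in[1/4,1]$. If the number of rounds were Poisson with mean $t$, the visit counts would be independent. Each count at level $k$ would equal $2$ with probability at least $1/50$. By Hoeffding's inequality, the claim would fail with probability at most $e^{-cm}$. Conditioning the Poisson variable to equal $t$ costs a factor of at most $C\sqrt t$. The union bound over $t\le2^h$ is then $o(1)$.

Given the contexts, the first $J$ coordinates evolve as independent scalar problems. Now

$$
x^\top\hat\mu_{t,1}=\epsilon\sum_{j\le J}\varsigma\,\hat\mu_{t,1,j}.
$$

By Lemma 3(i), the conditional mean of this sum is at most $0$. On the event just described, it is at most $-c\epsilon m=-ch$ for $t>m$. By Lemma 3(ii), the variables $\hat\mu_{t,1,j}$ are uniformly sub-Gaussian. The sum therefore exceeds its mean by $1$ with probability at most $e^{-c/(J\epsilon^2)}=e^{-ch^9}$. A union bound over $t$ gives (R1), for a suitable $c_0>0$.

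Lemma 3(ii) and a union bound over $j$ give (R2). The first part of (R3) is trivial for $t\le h$, and fails with probability at most $e^{-ct}$ for $t>h$. For the second part, note that

$$
x^\top\theta_i=\theta_{i,d}+o_{\mathbb P}(1),\qquad i=1,2.\tag{11}
$$

The running averages of the noise are $O_{\mathbb P}(1)$ uniformly in time, while $B\to\infty$. This gives (R3).

**Step 2. The two policies are close at context $x$.**

In a regular round, let $\mathrm{kl}_t$ be the KL divergence of the action distribution of the reference policy with respect to that of LinTS, given the same history and context. LinTS has the belief $\mathcal N(\hat\mu_{t,1},V_{t,1})$ for action 1. Its belief for action 2 is obtained by applying (6) to $\mathcal N(\hat\mu_{t,2},V_{t,2})$, with $r=r_t$.

Suppose that $X_t=x$. The vector $\hat\mu_{t,2}$ has at most $t$ nonzero coordinates, all in $[J]$. So (R2) gives $|x^\top\hat\mu_{t,2}|\le\epsilon th$. By (R3), $\omega_{r_t}\le C/(r_t+1)\le Ch/t$. Hence $\omega_{r_t}|x^\top\hat\mu_{t,2}|\le C\epsilon h^2\le1$, and (7) gives

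$$
x^\top\mu_{t,2}\ge(1-\omega_{r_t})B/2-1.
$$

Let $r_0$ be a constant such that $\omega_r\le1/2$ for $r\ge r_0$. By (R1), the difference $x^\top(\mu_{t,2}-\mu_{t,1})$ is always at least $-2$. It is at least $B/4-2$ if $r_t\ge r_0$, and at least $c_0h-1$ if $t>m$.

The difference of the scores has a standard deviation between two positive constants, and $\mathrm{kl}_t$ is minus the logarithm of the probability that LinTS takes action 2. By (5), the regular rounds with context $x$ contribute a total of at most

$$
Cr_0+Cm\,e^{-cB^2}+C\,2^he^{-ch^2}.
$$

The constants here do not depend on $C_0$. We choose $C_0$ large enough that the total is bounded.

**Step 3. The two policies are close at the contexts $e_j$.**

Suppose that round $t$ is regular and $X_t=e_j$. Let $v_t=(V_{t,2})_{jj}$. By (R2) and (R3),

$$
|\bar Y_t-x^\top\hat\mu_{t,2}|\le2B+\epsilon Jh\le2h^3.
$$

The update (6) thus moves the mean of coordinate $j$ by at most $C\epsilon h^3v_t$, and lowers its variance by at most $C\epsilon^2v_t^2$. Write the probabilities of action 2 as $p=\Phi(z)$ for the reference policy and $q=\Phi(z')$ for LinTS. Each of $z,z'$ is a difference of means divided by $\nu$ times the square root of a sum of variances. Therefore

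$$
|z'-z|\le C\epsilon h^3\sqrt{v_t}+C\epsilon^2v_t|z|.
$$

If $|z|>h$, then $z'/z\in[1/2,2]$, and (5) gives

$$
\mathrm{kl}_t\le\bar\Phi(|z|)\log\frac1{\bar\Phi(2|z|)}-\log\Phi(|z|/2)\le Ce^{-h^2/8}.
$$

These rounds contribute $o(1)$ in total.

If $|z|\le h$, we use the bound on $(\log\Phi)'$. It shows that $|\log(p/q)|$ and $|\log((1-p)/(1-q))|$ are at most $\xi=C\epsilon h^4\sqrt{v_t}=o(1)$. Hence $|p-q|\le2\xi\min\{q,1-q\}$, and

$$
\mathrm{kl}_t\le\frac{(p-q)^2}{q(1-q)}\le16\,\xi^2p\le C\epsilon^2h^8\,v_t\,p.
$$

When we take expectations under the reference policy, $p$ may be replaced by $\mathbb 1\{A_t=2\}$. For each coordinate, the sum of $v_t$ over the plays of action 2 is at most $\sum_{r<n}(\tau_2^{-2}+r\sigma^{-2})^{-1}\le Ch$. The expected contribution of these rounds is thus at most $C\epsilon^2h^8\cdot Jh=C$.

**Step 4. Conclusion.**

Let $\mathbb P'$ be the law of $\Theta$ and the history under the reference policy. Let $\mathbb P''$ be their law under the policy that follows LinTS before the first irregular round, and the reference policy from then on. The chain rule and Steps 2 and 3 give $\mathrm{KL}(\mathbb P'\,\|\,\mathbb P'')\le C$.

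Let $E$ be the event that all $n$ rounds are regular, action 1 is never taken at $x$, at least $n/2$ contexts equal $x$, and $x^\top(\theta_1-\theta_2)\ge1$. By Step 1, (10) and (11), we have $\mathbb P'(E)\ge1/2-o(1)\ge1/3$. The data processing inequality gives

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P'')\ge\mathbb P'(E)\log\frac1{\mathbb P''(E)}-\log2.
$$

Hence $\mathbb P''(E)\ge c$. No switch of policy occurs on $E$, so $E$ has the same probability under LinTS. The regret on $E$ is at least $n/2$. Removing the conditioning on (10) gives $\mathcal{BR}(n)\ge ch^{-C}n$, which proves part (b). ∎

## C PROOF OF THEOREM 2

Let $\gamma=\mathcal I/\log n$. Constants in this appendix are universal. Rounds with $X_t=0$ have no regret, and we omit them from all sums.

If $\gamma\ge\nu^2$, the claim is immediate. Indeed, $\varphi_\nu(\gamma)=1$ and the expected regret in each round is at most $\sum_i\mathbb E|X_t^\top\theta_i|\le K\sqrt{v_{\max}}$. We now assume that $\gamma<\nu^2$.

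### C.1 Reduction to One Action

Define

$$
D_{t,i}=U_{t,i}-X_t^\top\theta_i,\qquad
\xi_{t,i}=\frac{X_t^\top(\theta_i-\mu_{t,i})}{s_{t,i}},\qquad
a_{t,i}=\frac{\max_{j\ne i}U_{t,j}-X_t^\top\mu_{t,i}}{s_{t,i}}.
$$

If action $i$ is optimal in round $t$, the regret equals $(X_t^\top\theta_i-U_{t,A_t})+D_{t,A_t}$. The first term is at most $|D_{t,i}|$, and it is positive only if $\xi_{t,i}>a_{t,i}$. Therefore

$$
\mathcal{BR}(n)\le\sum_{i=1}^K\mathbb E\sum_{t=1}^n|D_{t,i}|\Big(\mathbb 1\{A_t=i\}+\mathbb 1\{\xi_{t,i}>a_{t,i}\}\Big).\tag{12}
$$

Fix $i$ and drop it from the subscripts. Let $\mathcal F_t$ be generated by the history, $X_t$, and the scores of the other actions in round $t$. Both $s_t$ and $a_t$ are $\mathcal F_t$-measurable. Under $\mathbb Q$, the variable $\xi_t$ is standard normal given $\mathcal F_t$.

Let $\ell=4\sqrt{\log n}$. We have $|D_t|\le2s_t\max\{|\xi_t|,\nu|Z_t|\}$. By (8), Cauchy–Schwarz and (5),

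$$
\mathbb E_{\mathbb P}\big[|\xi_t|\mathbb 1\{|\xi_t|>\nu\ell\}\big]\le e^{\mathcal I}\,3^{1/4}e^{-\nu^2\ell^2/8}\le2/n.
$$

Also $\mathbb E[|Z_t|\mathbb 1\{|Z_t|>\ell\}]\le2/n$. So the rounds where $\max\{|\xi_t|,\nu|Z_t|\}>\nu\ell$ contribute at most $C\nu\sqrt{v_{\max}}$ to the $i$-th term of (12).

In the other rounds, $|D_t|\le2\nu\ell s_t$. Lemma 2 gives $\sum_ts_t\mathbb 1\{A_t=i\}\le\sqrt{n\mathcal R}$. The $i$-th term of (12) is therefore at most

$$
C\nu\ell\big(\sqrt{n\mathcal R}+\mathbb E_{\mathbb P}[W]\big),\qquad W=\sum_{t=1}^ns_t\mathbb 1\{a_t<\xi_t\le\nu\ell\}.\tag{13}
$$

### C.2 Change of Measure

Given $\mathcal F_t$ and $\Theta$, action $i$ is taken with probability $\pi_t=\bar\Phi(a_t/\nu)$. Lemma 2 thus implies that $\mathbb E[\sum_t\pi_ts_t^2\mid\Theta]\le\mathcal R$. Let $u_t=\exp(-(a_t)_+^2/(2\nu^2))$. By (5),

$$
\mathbb Q(\xi_t>a_t\mid\mathcal F_t)\le u_t^{\nu^2},\qquad u_t\mathbb 1\{a_t\le\nu\ell\}\le C\ell\,\pi_t.\tag{14}
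$$

Take any $q\ge2\nu^2$, and set

$$
p=\frac q{q-1}\le2,\qquad \omega=\frac{\nu^2}q\le\frac12,\qquad w_t=s_tu_t^\omega\mathbb 1\{a_t\le\nu\ell\}.
$$

Since $s_t^2\le\mathcal R$, the second bound in (14) gives $w_t\le\mathcal R^{1/2-\omega}(C\ell\,\pi_ts_t^2)^\omega$. Jensen's inequality then yields

$$
\mathbb E\Big[\sum_tw_t\,\Big|\,\Theta\Big]\le F:=\sqrt{C\ell\mathcal R}\;n^{1-\omega}.
$$

We apply Hölder's inequality jointly to the expectation and the sum over $t$:

$$
\begin{aligned}
\mathbb E_{\mathbb P}[W]
&\le\mathbb E_{\mathbb Q}\sum_tw_t\,\Lambda\,u_t^{-\omega}\mathbb 1\{\xi_t>a_t\}\\
&\le\Big(\mathbb E_{\mathbb Q}\sum_tw_t\Lambda^p\Big)^{1/p}\Big(\mathbb E_{\mathbb Q}\sum_tw_tu_t^{-\nu^2}\mathbb 1\{\xi_t>a_t\}\Big)^{1/q}.
\end{aligned}
$$

Since $\Lambda$ is a function of $\Theta$, Lemma 1 bounds the first expectation by $Fe^{p(p-1)\mathcal I}$. The first bound in (14) shows that the second is at most $F$. Hence

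$$
\mathbb E_{\mathbb P}[W]\le Fe^{\mathcal I/(q-1)}=\sqrt{C\ell\mathcal R}\;n^{1-\nu^2/q+\gamma/(q-1)}.
$$

For $q=\max\{2\nu^2,\ \nu/(\nu-\sqrt\gamma)\}$, the exponent equals $\varphi_\nu(\gamma)$. Substitute this in (13), use $\varphi_\nu(\gamma)\ge1/2$ and $\ell^{3/2}\le C\log n$, and sum over $i$. ∎

## D PROOF OF THEOREM 3

### D.1 Construction

Fix constants $a\ge10\nu$, $y\in(0,1]$ and $\epsilon\in(0,y)$, which are chosen at the end. Asymptotic notation refers to $n\to\infty$ with these constants, $\nu$ and $\gamma$ fixed. Let

$$
\ell=\lceil\log n\rceil,\quad m=\ell^4,\quad d=m+2,\quad M=m^7,\quad R=m^{14},\quad T=m^{30},\quad \tau^2=\frac{m^{-20}}{\bar\Phi(a)}.
$$

Define $\rho\in(0,1)$ by $-\frac d2\log(1-\rho^2)=\gamma\log n$. Then $m\rho^2=(2\gamma+o(1))\log n$, and $\rho\ell\to0$.

**Model.** By continuity, there is $\sigma_0\in(0,\tau)$ with $\sigma_0^2+\rho^2\tau^2/(1-\sigma_0^2)=\tau^2$. Take

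$$
L=1,\qquad \sigma=1,\qquad \sigma_\Psi^2=1-\sigma_0^2,\qquad b_1=\rho\tau/\sigma_\Psi^2,\qquad b_2=1.
$$

Then $\vartheta=\theta_1/\tau$ and $\theta_2$ are standard Gaussian vectors with cross-covariance $\rho I_d$, so $\mathcal I=\gamma\log n$. Write $\theta_2=(\alpha,\beta,g)$ with $\alpha,\beta\in\mathbb R$ and $g\in\mathbb R^m$.

**Contexts.** Draw $u_1,\dots,u_M$ independently from $\mathcal N(0,I_m/m)$. Let

$$
w_k=(1,0,u_k),\qquad x=e_1+e_2,\qquad \delta=n^{-(1-y)/2-\epsilon}.
$$

The contexts come in five phases. The last column gives the behavior that we will establish on a suitable event.

| Phase | Contexts | Intended action |
|---|---|---|
| 1 | $e_1$, for $T$ rounds | 2 |
| 2 | $e_1+e_j/m$, for $T$ rounds each, $j=2,\dots,d$ | 2 |
| 3 | $e_2$, for $T$ rounds | 1 |
| 4 | $w_k$, for $R$ rounds each, $k\in[M]$ | 1 if $w_k^\top\theta_2<0$, and 2 otherwise |
| 5 | $\delta x$, until round $n$ | 2, except in $o(n)$ rounds |

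If $\|u_k\|^2>3$, we present $e_1$ in place of $w_k$, so that all norms are at most $2$. The first four phases take $O(m^{31})=o(n)$ rounds. We bound the regret averaged over the $u_k$. Some realization then gives a deterministic sequence with at least the same regret.

### D.2 Selected Contexts

Let $\mathcal F$ be generated by $\alpha,g,u_1,\dots,u_M$. Let $\mathcal T$ be the set of rounds in phases 3 and 4 that are intended for action 1. Since $w_k^\top\theta_2=\alpha+u_k^\top g$, this set is $\mathcal F$-measurable.

If no context is replaced and the intended actions are taken, the covariance of action 1 after phase 4 is $\tau^2S$, where

$$
S=(I_d+G)^{-1},\qquad G=\tau^2T\,e_2e_2^\top+\frac{m}{M\bar\Phi(a)}\sum_{k=1}^Mw_kw_k^\top\mathbb 1\{w_k^\top\theta_2<0\}.
$$

**Lemma 4.** *Let $\theta^\circ=(\alpha,0,g)$. There is an event $E_1\in\mathcal F$ of probability $\Omega(1/m)$ on which the following hold uniformly.*

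*(i) $\alpha\in[a,a+1/m]$. For all $k$, $\|u_k\|^2\le3$ and $|w_k^\top\theta_2|\ge m^{-8}$.*

*(ii) $x^\top Sx\asymp1/m$, and*
$$
\frac{x^\top S\theta^\circ}{\sqrt{x^\top Sx}}=(\kappa_a+o(1))\sqrt m,
$$
*where $\kappa_a$ depends only on $a$ and tends to $1$ as $a\to\infty$.*

*Proof.* With probability $\Omega(1/m)$, we have $\alpha\in[a,a+1/m]$ and $|\|g\|/\sqrt m-1|\le m^{-1/4}$. Condition on such $\alpha$ and $g$.

Each $w_k^\top\theta_2$ has density at most $1$, and $\mathbb P(\|u_k\|^2>3)\le e^{-cm}$. So (i) fails with probability at most $M(2m^{-8}+e^{-cm})=o(1)$.

Let $\bar G$ be the conditional expectation of $G$, and let $\bar S=(I_d+\bar G)^{-1}$. Since $\mathbb E\|w_k\|^4=O(1)$, we have $\mathbb E\|G-\bar G\|_F^2=O(m^2/M)=O(m^{-5})$. With probability $1-o(1)$, it follows that

$$
\|S-\bar S\|\le\|G-\bar G\|\le m^{-2}.\tag{15}
$$

Let $E_1$ be the intersection of these events.

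We now compute $\bar S$. Let $\hat g=(0,0,g)/\|g\|$ and $\zeta=-\sqrt m\,\hat g^\top w_1\sim\mathcal N(0,1)$. The context $w_1$ is selected exactly when $\zeta>a'$, where $a'=\alpha\sqrt m/\|g\|=a+o(1)$. The component of $u_1$ orthogonal to $g$ is centered and independent of $\zeta$. Hence $\bar G$ leaves both $\operatorname{span}(e_2)$ and $\operatorname{span}(e_1,\hat g)$ invariant. On the latter, $I_d+\bar G$ has the matrix

$$
\begin{pmatrix}1+mq_0&-\sqrt m\,q_1\\-\sqrt m\,q_1&1+q_2\end{pmatrix},\qquad q_j=\frac{\mathbb E[\zeta^j\mathbb 1\{\zeta>a'\}]}{\bar\Phi(a)}.
$$

Let $h$ and $v$ be the mean and variance of a standard normal conditioned to exceed $a$. Then $(q_0,q_1,q_2)\to(1,h,h^2+v)$, and the determinant is $m(1+v+o(1))$. Inverting the matrix and using $e_2^\top\bar Se_2\le m^{-10}$, we get

$$
m\,x^\top\bar Sx\to\frac{1+h^2+v}{1+v},\qquad
x^\top\bar S\theta^\circ=\alpha\,e_1^\top\bar Se_1+\|g\|\,e_1^\top\bar S\hat g\to\frac h{1+v}.
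$$

By (15) and $\|\theta^\circ\|=O(\sqrt m)$, the same limits hold with $S$ in place of $\bar S$. This gives (ii) with

$$
\kappa_a=\frac h{\sqrt{(1+v)(1+v+h^2)}}.
$$

Finally, $h\ge a$, and $\bar\Phi(a+u)/\bar\Phi(a)\le e^{-au}$ implies $v\le2/a^2$. Hence $\kappa_a\to1$. ∎

### D.3 An Event with a Large Error

Let

$$
s=\tau\sqrt{x^\top Sx},\qquad z=\sqrt{2y\log n},\qquad k_0=\lfloor n^{1-y+\epsilon}\rfloor.
$$

On $E_1$, we have $s\asymp m^{-10.5}$. Define

$$
\mathcal E=x^\top\Big(S\theta_1-\tau^2S\sum_{t\in\mathcal T}X_t\eta_t\Big).
$$

This variable does not involve the actions of LinTS. If $E_1$ holds and the intended actions are taken, it equals the error $x^\top(\theta_1-\mu_{t,1})$ at the start of phase 5. Within phase 5, we index the noises of action 1 by its plays, as $\eta^{(1)},\eta^{(2)},\dots$. This does not change the law of the interaction.

We define four more events:

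- $E_2$: $\mathcal E\ge(\nu z+4)s$.
- $E_3$: $x^\top(\theta_1-\theta_2)\in[s,2s]$.
- $E_4$: for all $k\in[T]$, $(k-1)a+\sum_{t<k}\eta_t+\nu\sqrt k\,Z_{k,2}\ge k$.
- $E_5$: $\max_{k\le k_0}|\sum_{r\le k}\eta^{(r)}|\le2\sqrt{k_0}$, and at most $k_0$ rounds of phase 5 have $Z_{t,1}\ge z$.

**Probability of $E_2$.** Given $\mathcal F$, the vector $\vartheta$ is Gaussian with mean $\rho\theta^\circ$ and covariance between $(1-\rho^2)I_d$ and $I_d$. Note that $S^2+SGS=S$. On $E_1$, the variable $\mathcal E/s$ is therefore conditionally Gaussian with variance in $[1-\rho^2,1]$. By Lemma 4, its mean is $(\kappa_a+o(1))\sqrt{2\gamma\log n}$. So (5) gives, on $E_1$,

$$
\mathbb P(E_2\mid\mathcal F)\ge n^{-(\nu\sqrt y-\kappa_a\sqrt\gamma)_+^2-o(1)}.
$$

**Probability of $E_3$.** Condition on $\mathcal F$, $\theta_1$ and the noises. These determine $E_1$ and $E_2$, and leave $\beta\sim\mathcal N(\rho\vartheta_2,1-\rho^2)$. Suppose that $E_1$ holds and $\|\vartheta\|_\infty\le\ell$. Then the mean of $\beta$ is $o(1)$, and $E_3$ asks $\beta$ to lie in an interval of length $s$ within $o(1)$ of $-a$. Its conditional probability is $\Omega(s)=n^{-o(1)}$.

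**Probability of $E_4$ and $E_5$.** In $E_4$, the inequality for $k=1$ holds with probability at least $\bar\Phi(1)$. For $k\ge2$, we have $(k-1)a-k\ge4\nu k$, and the random terms have variance at most $2\nu^2k$. The inequality thus fails with probability at most $e^{-4k}$, and $\mathbb P(E_4)\ge0.15$.

The first condition of $E_5$ has probability at least $3/4$ by Kolmogorov's inequality. The second has probability $1-o(1)$ by Markov's inequality, since $n\bar\Phi(z)\le n^{1-y}$. The events $E_4$, $E_5$ and $E_1\cap E_2\cap E_3$ are independent, as they involve disjoint groups of independent variables.

**Concentration.** Let $E_6$ be the event that $\|\vartheta\|_\infty,\|\theta_2\|_\infty\le\ell$, and that $|U_{t,i}-X_t^\top\theta_i|\le\ell s_{t,i}$ for all $t$ and $i$. Under $\mathbb Q_i$, the ratio $(U_{t,i}-X_t^\top\theta_i)/s_{t,i}$ is $\mathcal N(0,1+\nu^2)$. By (8) and a union bound,

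$$
\mathbb P(E_6^c)\le2de^{-\ell^2/2}+2n^{1+\gamma}e^{-\ell^2/(4+4\nu^2)},
$$

which decays faster than every power of $n$. For $E=E_1\cap\dots\cap E_6$, we conclude that

$$
\mathbb P(E)\ge n^{-(\nu\sqrt y-\kappa_a\sqrt\gamma)_+^2-o(1)}.\tag{16}
$$

### D.4 Regret on This Event

We follow LinTS on $E$. In every round, $E_6$ gives

$$
|U_{t,1}|\le2\tau\ell(\sqrt d+1)=O(m^{-9}).\tag{17}
$$

**Phase 1.** If action 2 was taken in the first $k-1$ rounds, then

$$
U_{k,2}=\frac{(k-1)\alpha+\sum_{t<k}\eta_t}k+\frac{\nu Z_{k,2}}{\sqrt k}\ge1
$$

by $E_4$. By (17) and induction, action 2 is taken throughout the phase.

**Phase 2.** The posterior standard deviation is a norm of the context, so $s_{t,2}\le T^{-1/2}+1/m\le2/m$. Hence $U_{t,2}\ge a-3\ell/m\ge1$, and action 2 is again taken throughout.

After this phase, the standard deviation of action 2 is at most $T^{-1/2}$ at $e_1$ and at each $e_1+e_j/m$. It is therefore at most $2mT^{-1/2}$ at each basis vector. In all later rounds,

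$$
|U_{t,2}-X_t^\top\theta_2|\le2\ell m\sqrt{d/T}\,\|X_t\|\le m^{-13}\|X_t\|.\tag{18}
$$

**Phases 3 and 4.** By $E_1$, $E_3$ and $E_6$, we have $\beta=-a+o(1)$. Together with Lemma 4(i), this gives $|X_t^\top\theta_2|\ge m^{-8}$ in both phases. By (17) and (18), action 1 is taken exactly when $X_t^\top\theta_2<0$. These are the intended actions.

**Phase 5.** Suppose that action 1 has been taken $k\le k_0$ times in this phase. Its posterior standard deviation at $x$ is some $s_k\le s$. By (7), its error at $x$ is

$$
\mathcal E_k=\frac{\mathcal E-s^2\delta\sum_{r\le k}\eta^{(r)}}{1+k\delta^2s^2}.
$$

Since $k_0\delta^2\le n^{-\epsilon}$ and $s\le1$, the events $E_2$ and $E_5$ give

$$
\mathcal E_k\ge\frac{(\nu z+4-2n^{-\epsilon/2})\,s}{1+n^{-\epsilon}}\ge(\nu z+3)s.
$$

By (18), $U_{t,2}/\delta\ge x^\top\theta_2-s$. Using $E_3$, we obtain

$$
\frac{U_{t,1}-U_{t,2}}\delta\le x^\top(\theta_1-\theta_2)+s-\mathcal E_k+\nu s_kZ_{t,1}\le\nu\,(s_kZ_{t,1}-zs).
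$$

So action 1 can be taken only if $Z_{t,1}\ge z$. By $E_5$ and induction, it is taken at most $k_0=o(n)$ times in phase 5. Each of the other rounds in this phase has regret at least $\delta s$.

The regret on $E$ is thus at least $n\delta s/2=n^{(1+y)/2-\epsilon-o(1)}$, and the regret is always nonnegative. By (16),

$$
\mathcal{BR}(n)\ge n^{\frac{1+y}2-(\nu\sqrt y-\kappa_a\sqrt\gamma)_+^2-\epsilon-o(1)}.
$$

Choose $y$ to be the maximizer in (4), which is positive because $\gamma>0$. Then take $a$ large enough and $\epsilon$ small enough. Since $\kappa_a\to1$, the exponent exceeds $\varphi_\nu(\gamma)-\varepsilon$ for all large $n$. ∎
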